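\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wt}{\widetilde{W}_{obs}}

\begin{document}

\title{Inference of the spectral radius of a noisy network\\ below the noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an arbitrary network on $n$ vertices is observed once, with independent Type I and Type II edge errors at known, fixed rates. An oracle that knows the true eigenbasis can estimate the spectral radius with bounded error. Spectral denoising in the empirical eigenbasis can be wrong by order $\sqrt n$, the norm of the noise. How much of this loss is unavoidable? We show that the minimax root mean-squared error is of exact order
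\[
\sqrt n\;\frac{(\log\log n)^{5}}{(\log n)^{5/2}},
\]
and we find its order under every prior upper bound on the spectral radius. The gain over $\sqrt n$ comes from the nonnegativity of the adjacency matrix. It is unavailable for the second or the smallest eigenvalue, and, under the planted clique conjecture, it is unavailable in polynomial time.
\end{abstract}

\tableofcontents

\section{Introduction}\label{s1}

Network summaries are routinely computed from networks that contain false edges and lack true ones. \citet{BAK} formalized this situation through the model
\[
W_{obs}=W_{true}+W_{noise}
\]
for the adjacency matrix, and proposed to denoise the data by spectral projection before summarizing them. They studied an \emph{ideal} estimator, which projects onto eigenvectors of $W_{true}$, and an \emph{empirical} estimator, which uses eigenvectors of the data. Their risk bound for the latter is smallest when a single mode is kept.

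A one-mode estimator has one coefficient, whose target is the spectral radius $\lambda(W_{true})$. This is a Lipschitz summary of independent interest: its reciprocal, for example, is the mean-field epidemic threshold. The ideal estimator recovers it with error $O(1)$, whereas the empirical estimator may err by order $\sqrt n$. In this paper we ask for the true price of not knowing the eigenbasis. How well can $\lambda(W_{true})$ be estimated, by any method, when nothing is assumed about the network?

Later work on this model has treated subgraph counts \citep{BKV,CKY}, the branching factor, which is a proxy for $\lambda$ in configuration models \citep{LSK}, and centrality rankings, where the results for eigenvector centrality require a spectral gap larger than the norm of the noise \citep{SK}. The closest result that we know is due to \citet{TV}. They show that the minimax rate for the operator norm of a real $n\times n$ matrix in Gaussian noise is $\sqrt n$, even among matrices of rank one. This agrees with the theory of spiked matrices, in which a weak spike with random signs is undetectable \citep{PWBM}. For a single spike, nonnegativity is known to help \citep{MR}. A network, however, may have many eigenvalues close to its largest, and we know of no earlier estimator with worst-case error $o(\sqrt n)$.

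Our main contribution is to prove that
\begin{equation}\label{headline}
\inf_{\widehat\lambda}\ \sup_{W_{true}}
\Big\{\E\big[(\widehat\lambda-\lambda(W_{true}))^2\big]\Big\}^{1/2}
\ \asymp\ \sqrt n\;\frac{(\log\log n)^{5}}{(\log n)^{5/2}} .
\end{equation}
More generally, we determine the rate over the networks with $\lambda(W_{true})\le\Lambda$, for every $\Lambda\ge1$.

Polynomial approximation and moment matching are the established tools for nonsmooth functionals \citep{LNS,CL}, including spectral ones \citep{KV,TV}, and we use both. Two further ingredients are needed here. For the upper bound, we show that a nonnegative matrix can hide only a few of its leading eigendirections in the noise. For the lower bound, we compare two block models that are both easily distinguished from pure noise, by an expansion over connected subgraphs that bounds their total variation distance.

Section~\ref{s2} fixes notation and explains where the rate comes from. Section~\ref{s3} defines the estimator and states the results, and Section~\ref{s4} discusses their limits. The proofs are in the appendices.

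\section{Background and approach}\label{s2}

\subsection{Background and notation}

Let $\mathcal G_n$ be the set of adjacency matrices of simple undirected graphs on $[n]$, and write $W=W_{true}\in\mathcal G_n$. Independently for all $i<j$, the entry $W_{obs}(i,j)$ equals one with probability $1-p$ if $W(i,j)=1$, and with probability $q$ otherwise. The rates $p\ge0$ and $q>0$ are fixed and known, with $\kappa=1-(p+q)>0$. As in \citet{BAK}, we work with the unbiased matrix
\[
\Wt=(W_{obs}-qW_{K_n})/\kappa ,
\]
where $W_{K_n}$ is the adjacency matrix of the complete graph.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $P_V$ for the orthogonal projection onto $V$. By the Perron--Frobenius theorem, $\lambda=\lambda(W)=\|W\|$ is an eigenvalue of $W$ with a nonnegative unit eigenvector $\psi$. Constants $c,C,C_0,\dots$ are positive and depend only on $p$ and $q$. All statements are for $n\ge n_0(p,q)$.

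For $1\le\Lambda\le n$, the minimax risk is
\[
\mathcal R_n(\Lambda)=\inf_{\widehat\lambda}\ \sup_{W\in\mathcal G_n,\ \lambda(W)\le\Lambda}
\big\{\E[(\widehat\lambda-\lambda(W))^2]\big\}^{1/2}.
\]
Estimators may be randomized, since averaging over the auxiliary randomness does not increase the risk. Put
\[
\tau_n=\frac{\log\log n}{\sqrt{\log n}},\qquad
\tau=\min\Big\{\frac{\Lambda}{\sqrt n},\tau_n\Big\},\qquad
L=\log\frac1\tau,\qquad
\rho_n(\Lambda)=\sqrt n\,\tau\min\Big\{1,\frac{L^4}{\log^2n}\Big\}.
\]
We will often use that $\log n\le e^{3L}$. In particular, $L\to\infty$ uniformly in $\Lambda$.

\subsection{Walk-based approach using a pilot basis}\label{s22}

The following outline is informal. Let $\theta=\lambda/\sqrt n$. Even when $\theta$ is small, the walk sums $u^TW^kw$ can be estimated accurately for fixed vectors $u,w$ and for $k$ up to $d\approx\log n/L$. These sums determine the Rayleigh quotient of $W$ on a Krylov space of depth $d$. The Chebyshev analysis of the Lanczos method \citep{KW} then gives $\theta$ with error $\theta(L/d)^2$, provided that some starting vector has overlap $e^{-O(L)}$ with $\psi$. Since $\psi\ge0$, either the all-ones vector $\one$ is such a vector, or $\psi$ is concentrated on a small set and a scan can find one.

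The error $\theta(L/d)^2$ grows with $\theta$. But Krylov methods converge much faster when few eigenvalues near the top remain to be resolved \citep{Saad}. Many eigenvalues near the top force a graph to have local structure \citep{ABS,LOT}, and local structure is statistically visible. We use this to build a pilot subspace that sees all but $R$ of the leading eigendirections, where $R/\log R\approx\theta^{-2}$. Once $R\ll d$, the error is smaller by a factor $e^{-cd/R}$, up to polynomial terms. The hardest networks therefore have $R\approx d$, that is, $\theta\approx\tau_n$. The resulting error $\sqrt n\,\tau_n(L/d)^2$ is the right side of (\ref{headline}).

\section{Main results}\label{s3}

We first define the estimator $\widehat\lambda$. It depends on $\Lambda$ only through $L$, and the choice $\Lambda=n$ uses no prior information. If $L^2>10^{-5}\log n$, set $\widehat\lambda=0$. Otherwise let
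\[
d=\Big\lfloor\frac{\log n}{2000\,L}\Big\rfloor\ge 49L,\qquad J=2d+1,
\]
and proceed as follows.

\begin{enumerate}
\item \emph{Artificial replicates.} Put $\gamma_0=\kappa/4$ and $\gamma_1=\dots=\gamma_J=\kappa/(4J)$. Independently for each $i<j$, draw $\varepsilon\in\{-1,1\}^{J+1}$ with probability
\begin{equation}\label{clone}
2^{-(J+1)}\Big[1+\Wt(i,j)\Big(\prod_{l=0}^J(1+\gamma_l\varepsilon_l)-1\Big)\Big].
\end{equation}
Set $X_l(i,j)=X_l(j,i)=\varepsilon_l/\gamma_l$ and $X_l(i,i)=0$. The matrices $X_0,\dots,X_J$ turn out to be independent with mean $W$. This is a version of the graph cloning of \citet{BBH}.

\item \emph{Pilot basis.} For $b\in[n]$, let $\mathcal T_b$ be the finite set of matrices
\[
T(i,j)=a_ia_j\,1\{z_i\text{ and }z_j\text{ differ in at most }b/6\text{ coordinates}\},
\]
where $z_1,\dots,z_n\in\{-1,1\}^b$, $|a|\le1$, and $100\sqrt n\,a$ has nonnegative integer entries. For a large constant $C_0$, call $W'\in\mathcal G_n$ \emph{compatible} if
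\begin{align}
\|(X_0-W')_{S\times S}\|&\le C_0\sqrt{|S|\log(en/|S|)}&&\text{for all nonempty }S\subseteq[n],\label{ca}\\
|\langle X_0-W',T\rangle|&\le C_0\sqrt{nb}\,\|T\|_F&&\text{for all }b\in[n],\ T\in\mathcal T_b.\label{cb}
\end{align}
Let $W'$ be a compatible matrix of smallest spectral radius, or zero if there is none. Let $V$ be spanned by $\one$ and orthonormal eigenvectors for the $\lfloor n^{2/3}\rfloor$ largest eigenvalues of $W'$. Let the columns of $\Phi$ be an orthonormal basis of $V$.

\item \emph{Projection onto the Krylov space.} For $0\le k\le J$ put $\widehat G_k=n^{-k/2}\Phi^TX_1\cdots X_k\Phi$. For $u=(u_0,\dots,u_d)$ with $u_k\in\mathbb R^{\dim V}$, put
\begin{equation}\label{form}
\widehat Q_t(u)=\sum_{k,l=0}^du_k^T\big(t\,\widehat G_{k+l}-\widehat G_{k+l+1}\big)u_l .
\end{equation}
Let $\widehat\theta$ be the smallest $t\in[0,2\log^3n]$ such that $\widehat Q_t(u)\ge-n^{-1/8}\sum_k|u_k|^2$ for all $u$, or zero if there is none.
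\end{enumerate}
Finally, let $\mu$ be the largest eigenvalue of $\Wt$. Set $\widehat\lambda=\mu$ if $\mu>\sqrt n\log^3n$, and $\widehat\lambda=\sqrt n\,\widehat\theta$ otherwise.

\subsection{Performance of the ideal and the plug-in estimators}

The following bounds are standard. They serve as benchmarks, and the second one covers networks with a very large spectral radius.

\begin{theorem}\label{t1}
Let $W\in\mathcal G_n$.
\begin{enumerate}
\item (Ideal Basis) $\E[(\psi^T\Wt\psi-\lambda)^2]\le1/(2\kappa^2)$.
\item (Empirical Basis) With probability at least $1-n^{-4}$,
\[
|\mu-\lambda|\le C\min\big\{\sqrt n,\ n/\lambda+\sqrt{\log n}\big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{A}. For the empty network, $\mu$ is of order $\sqrt n$ by the semicircle law. Projection onto dominant empirical modes leaves $\|\Wt\|$ unchanged, so it does not remove this error.

\subsection{Estimation below the noise level}

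\begin{theorem}\label{t2}
For $1\le\Lambda\le n$ and every $W\in\mathcal G_n$ with $\lambda(W)\le\Lambda$,
\[
\big\{\E[(\widehat\lambda-\lambda(W))^2]\big\}^{1/2}\le C\rho_n(\Lambda).
\]
\end{theorem}

The proof is in Appendix~\ref{B}. No spectral gap, degree condition or delocalization of $\psi$ is assumed.

\subsection{Optimality of the estimator}

\begin{theorem}\label{t3}
For $1\le\Lambda\le n$, we have $\mathcal R_n(\Lambda)\ge c\rho_n(\Lambda)$.
\end{theorem}

The proof is in Appendix~\ref{C}. For $\Lambda=n$, the least favorable networks are disjoint unions of about $\log n/\log\log n$ random graphs of different densities. We raise the largest density and adjust the others, so that the expected number of copies of every small connected graph stays fixed. The signal strength $\tau_n$ is then of the same order as the information-theoretic threshold for detecting that many communities \citep[cf.][]{BMNN}.

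Evaluating $\rho_n(\Lambda)$ gives the following consequences of Theorems~\ref{t2} and~\ref{t3}.

\begin{corollary}
Uniformly in $1\le\Lambda\le n$, we have $\mathcal R_n(\Lambda)\asymp\rho_n(\Lambda)$. In particular:
\begin{enumerate}
\item (All Networks) Relation (\ref{headline}) holds. The order of the risk is the same for all $\Lambda\ge\sqrt n\,\tau_n$.
\item (Threshold for Nontrivial Estimation) $\mathcal R_n(\Lambda_n)=o(\Lambda_n)$ if and only if
\[
\Lambda_n\ge\sqrt n\,\exp\{-o(\sqrt{\log n})\}.
\]
\end{enumerate}
\end{corollary}

\subsection{Other spectral summaries and computational cost}

The next result shows that the improvement is special to the leading eigenvalue, and that a costly step such as our search for $W'$ is probably necessary.

\begin{theorem}\label{t4}\
\begin{enumerate}
\item (Other Eigenvalues) For the second largest eigenvalue of $W$, for the gap between the two largest, and for the smallest eigenvalue, the minimax root mean-squared error over $\mathcal G_n$ is of order $\sqrt n$.
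\item (Polynomial Time) Suppose that a randomized polynomial-time estimator of $\lambda$ has root mean-squared error $o(\sqrt n)$, uniformly over $\mathcal G_n$. Then, for some $k=o(\sqrt n)$, a planted $k$-clique in $G(n,1/2)$ can be detected in randomized polynomial time with vanishing error probability.
\end{enumerate}
\end{theorem}

Both parts follow from standard arguments, given in Appendix~\ref{D}. The planted clique conjecture asserts that no algorithm as in the second part exists.

\section{Concluding Remarks}\label{s4}

Not knowing the eigenbasis raises the worst-case error for the spectral radius from $O(1)$ to the rate (\ref{headline}). This is smaller than the norm of the noise, so spectral denoising followed by plug-in is not rate optimal for this summary.

Three limitations should be kept in mind. First, the results are asymptotic. The constants are large and Step 2 is an exhaustive search, so we do not offer $\widehat\lambda$ as a practical procedure and report no simulations. Second, the errors are independent and their rates are known. With unknown rates, a single observation does not suffice even for the edge density \citep{CKY}. Third, $q$ is fixed. The regime $q\to0$, which matters for sparse networks, is not covered here.

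\appendix

\section{Proof of Theorem 1}\label{A}

We begin with three facts that are also used later. Let $N$ be a symmetric matrix with zero diagonal, whose entries above the diagonal are independent, centered and bounded by $K$. Let $T$ be a fixed $n\times n$ matrix, and let $\Psi,\Psi'$ be fixed $n\times k$ matrices. Hoeffding's inequality, and then a union bound over $1/4$-nets of the sphere, give
\begin{align}
\PP\big[|\langle N,T\rangle|>t\|T\|_F\big]&\le2e^{-t^2/(4K^2)},\label{hoef}\\
\PP\big[\|\Psi^TN\Psi'\|>t\|\Psi\|\|\Psi'\|\big]&\le2\cdot81^ke^{-t^2/(16K^2)}.\label{net}
\end{align}
Also, every $W\in\mathcal G_n$ satisfies
\begin{equation}\label{frob}
\|W\|_F^2=\one^TW\one\le n\lambda(W).
\end{equation}
Now let $N=\Wt-W$.
\begin{enumerate}
\item The entries of $N$ have variance at most $1/(4\kappa^2)$. Hence $\E[(\psi^TN\psi)^2]\le\kappa^{-2}\sum_{i<j}\psi_i^2\psi_j^2\le1/(2\kappa^2)$.

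\item By (\ref{net}), $|\mu-\lambda|\le\|N\|\le C\sqrt n$ with probability at least $1-n^{-5}$. If $\lambda>0$, let $H$ be spanned by the eigenvectors of $W$ with eigenvalue at least $\lambda/2$. By (\ref{frob}), $\dim H\le4n/\lambda$. So $\|P_HNP_H\|\le C\sqrt{n/\lambda+\log n}$ with probability at least $1-n^{-5}$. Testing with $\psi$ gives $\mu\ge\lambda-\|P_HNP_H\|$. For a unit vector $x$ at distance $y$ from $H$,
\[
x^T\Wt x\le\lambda-\tfrac{\lambda}{2}y^2+\|P_HNP_H\|+3\|N\|y
\le\lambda+\|P_HNP_H\|+\frac{9\|N\|^2}{2\lambda}.
\]
Since $n/\lambda\ge1$, the claim follows. \qed
\end{enumerate}

\section{Proof of Theorem 2}\label{B}

If $L^2>10^{-5}\log n$, then $\tau=\Lambda/\sqrt n$ and $\rho_n(\Lambda)\ge c\Lambda$, so the zero estimator suffices. Assume from now on that $L^2\le10^{-5}\log n$, and write $\theta=\lambda/\sqrt n$.

\subsection{Replicates and walk sums}

\begin{lemma}\label{lgood}
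The matrices $X_0,\dots,X_J$ are independent. Each has mean $W$ and independent entries above the diagonal. If $\theta\le2\log^3n$, then with probability at least $1-n^{-4}$ the matrix $W$ is compatible and
\begin{equation}\label{mom}
\max_{k\le J}\|\widehat G_k-G_k\|\le n^{-1/7},\qquad\text{where }G_k=n^{-k/2}\Phi^TW^k\Phi .
\end{equation}
\end{lemma}

\begin{proof}
We have $|\prod_l(1+\gamma_l\varepsilon_l)-1|\le e^{\kappa/2}-1\le\kappa$ and $|\Wt(i,j)|\le1/\kappa$. So (\ref{clone}) is a probability distribution. Its average over $W_{obs}$ is $\prod_l\frac12(1+\gamma_lW(i,j)\varepsilon_l)$, because $W(i,j)\in\{0,1\}$. This proves the first two assertions. The entries of $X_l-W$ are bounded by $5/\kappa$ for $l=0$, and by $5J/\kappa$ otherwise.

There are at most $\exp\{k\log(en/k)\}$ sets of size $k$, and $k\log(en/k)\ge\log n$. Moreover, $|\mathcal T_b|\le\binom{101n}{n}2^{nb}\le2^{102nb}$. By (\ref{hoef}), (\ref{net}) and a union bound, $W$ is compatible with probability at least $1-n^{-5}$ if $C_0$ is large.

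Next, (\ref{net}) gives $\|X_l\|\le\lambda+CJ\sqrt n\le\sqrt n\log^4n$ for all $l$, with probability at least $1-n^{-5}$. Write
\[
X_1\cdots X_k-W^k=\sum_{l=1}^kW^{l-1}(X_l-W)X_{l+1}\cdots X_k .
\]
For the $l$th term, condition on all replicates other than $X_l$. Apply (\ref{net}) with $\Psi=W^{l-1}\Phi$, $\Psi'=X_{l+1}\cdots X_k\Phi$ and $t=CJn^{1/3}$. Outside a further event of probability $n^{-5}$, we obtain
\[
\max_{k\le J}\|\widehat G_k-G_k\|\le CJ^2n^{-1/6}(\log n)^{4J}.
\]
Since $(\log n)^{4J}\le e^{36Ld}\le n^{0.018}$, this implies (\ref{mom}).
\end{proof}

\subsection{What the pilot basis captures}

This subsection and the next are deterministic. In both, we assume that $W$ is compatible and that
\begin{equation}\label{range}
\tau/\log^2n\le\theta\le2\log^3n .
\end{equation}
Then $\theta\ge e^{-7L}$ and $\lambda(W')\le\lambda$. Moreover, the bounds (\ref{ca}) and (\ref{cb}) hold for $W-W'$ with $2C_0$ in place of $C_0$.

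By (\ref{frob}), the eigenvalues of $W'$ discarded in Step 2 are at most $(n^{1/3}\lambda)^{1/2}\le\lambda/8$. For a unit vector $h$ we therefore have $h^TW'h\le\lambda|P_Vh|^2+\lambda/8$, and so
\begin{equation}\label{see}
h^TW'h\ge\lambda/4\quad\Longrightarrow\quad|P_Vh|^2\ge1/8 .
\end{equation}

\begin{lemma}\label{lstart}
There is a vector $v\in V$ with $\langle v,\psi\rangle=1$ and $|v|\le e^{8L}$.
\end{lemma}

\begin{proof}
Taking $v=P_V\psi/|P_V\psi|^2$, it suffices to show that $|P_V\psi|\ge e^{-8L}$. Let $k=\lceil100e^{-16L}n\rceil$. If $\langle\one,\psi\rangle^2\ge k/100$, the bound holds because $\one\in V$.

Otherwise, let $\psi_S$ be the restriction of $\psi$ to the set $S$ of its $k$ largest coordinates. The other coordinates are at most $\langle\one,\psi\rangle/k$, so $|\psi-\psi_S|^2\le\langle\one,\psi\rangle^2/k\le0.01$. Hence $\psi_S^TW\psi_S\ge0.8\lambda$. By nonnegativity and (\ref{ca}),
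\[
\psi^TW'\psi\ge\psi_S^TW'\psi_S\ge0.8\lambda-C\sqrt{nL}\,e^{-8L}\ge\lambda/4 .
\]
Now apply (\ref{see}).
\end{proof}

Fix $\eta=10^{-4}$, and let $H$ be spanned by the eigenvectors of $W$ with eigenvalue at least $(1-\eta)\lambda$. The next lemma says that $V$ sees all but a few directions of $H$. Its proof uses the isotropy of the spectral embedding, as in \citet{LOT}, and random hyperplanes, as in \citet{GW}.

\begin{lemma}\label{lfew}
There is a constant $C_1$ with the following property. Let $R$ be an integer with $100\le R\le n$ and $\theta^2R\ge C_1\log R$. Then $H$ has a subspace $U$ of codimension less than $R$ such that each $u\in U$ equals $P_Hw$ for some $w\in V$ with $|w|\le3|u|$.
\end{lemma}

\begin{proof}
Let $F$ be an $n\times R$ matrix with orthonormal columns in $H$. We first show that
\begin{equation}\label{trace}
\operatorname{tr}(F^TW'F)\ge\lambda R/4 .
\end{equation}
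Write the $i$th row of $F$ as $\sqrt R\,a_if_i$, with $a_i\ge0$ and $|f_i|=1$. Then $|a|=1$. Let $\alpha_{ij}\in[0,\pi]$ be the angle between $f_i$ and $f_j$. Define measures on ordered pairs by
\[
\nu(i,j)=W(i,j)a_ia_j/\lambda,\qquad\nu'(i,j)=W'(i,j)a_ia_j/\lambda .
\]
Both are nonnegative with mass at most one, and $\int\cos\alpha\,d\nu=\operatorname{tr}(F^TWF)/(\lambda R)\ge1-\eta$. Thus $\nu$ has mass at least $1-\eta$. Since $1-\cos\alpha\ge(\alpha/\pi)^2$, Cauchy--Schwarz also gives $\int(\alpha/\pi)\,d\nu\le\sqrt\eta$.

Round each $a_i$ down to a multiple $\tilde a_i$ of $1/(100\sqrt n)$, so that $|a-\tilde a|\le0.01$. Let $b=\lceil18\log R\rceil$. Let $z_i$ record the signs of the inner products of $f_i$ with $b$ independent standard Gaussian vectors, and let $T\in\mathcal T_b$ be built from $\tilde a$ and $z$. In this proof, $\E$ refers only to the Gaussian vectors.

The Hamming distance between $z_i$ and $z_j$ is Binomial$(b,\alpha_{ij}/\pi)$. By Markov's inequality, it is at most $b/6$ with probability at least $1-6\alpha_{ij}/\pi$. If $\alpha_{ij}\ge\pi/3$, the same event has probability at most $e^{-b/18}\le1/R$, by Hoeffding's inequality. It follows that
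\begin{align*}
\E\langle W,T\rangle/\lambda&\ge\tilde a^TW\tilde a/\lambda-6\sqrt\eta\ge1-\eta-0.02-6\sqrt\eta\ge0.91,\\
\E\langle W',T\rangle/\lambda&\le\nu'\{\alpha<\pi/3\}+1/R,\\
\E\|T\|_F^2&\le\sum_{i,j}a_i^2a_j^2\Big(4\cos^2\alpha_{ij}+\frac1R\Big)
=\frac{4\|FF^T\|_F^2}{R^2}+\frac1R=\frac5R .
\end{align*}
Condition (\ref{cb}) applies to every realization of $T$. For large $C_1$ it gives
\[
\E\langle W-W',T\rangle\le2C_0\sqrt{5nb/R}\le0.01\lambda .
\]
Hence $\nu'\{\alpha<\pi/3\}\ge0.89$. As $\nu'$ has mass at most one, $\int\cos\alpha\,d\nu'\ge0.445-0.11\ge1/4$. This is (\ref{trace}).

Consider the operator $\Gamma=P_HP_VP_H$ on $H$. If it had $R$ eigenvalues below $1/8$, the corresponding eigenvectors would violate (\ref{trace}), by (\ref{see}). So the span $U$ of its eigenvectors with eigenvalue at least $1/8$ has codimension less than $R$. For $u\in U$, take $w=P_V\Gamma^{-1}u$, with the inverse computed on $U$. Then $P_Hw=u$ and $|w|^2=u^T\Gamma^{-1}u\le8|u|^2$.
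\end{proof}

\subsection{A good vector in the Krylov space}

Let $A=W/\lambda$, whose spectrum lies in $[-1,1]$. Say that a vector has \emph{degree} $m$ and \emph{cost} $K$ if it can be written as $\sum_{k=0}^mA^kw_k$ with $w_k\in V$ and $\sum_k|w_k|\le K$. For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. Applying $f(A)$ multiplies the cost by at most $\|f\|_1$.

\begin{lemma}\label{lkry}
There is a vector $y$ of degree $d$ and cost $e^{Ld}$ such that $|y|\ge1$ and
\[
\theta\,y^T(I-A)y\le C\tau(L/d)^2|y|^2 .
\]
\end{lemma}

\begin{proof}
For an integer $m$ with $12L\le m\le d$ and for $0<s\le1$, put $\delta=(12L/m)^2$ and
\[
\phi(x)=\mathsf T_m\big(1+\delta-(1-x)/s\big)\big/\mathsf T_m(1+\delta),
\]
where $\mathsf T_m$ is the Chebyshev polynomial. Since $\mathsf T_m(1+\delta)\ge\frac12e^{m\sqrt\delta}$ and $\|\mathsf T_m\|_1\le3^m$, we have
\[
\phi(1)=1,\qquad|\phi|\le2e^{-12L}\ \text{ on }[1-2s,1-\delta s],\qquad\|\phi\|_1\le(12/s)^m .
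\]
Let $v$ be the vector of Lemma~\ref{lstart}. Suppose that a function $f$ on $[-1,1]$ satisfies $f(1)=1$ and $|f|\le|\phi|\,1_{[1-2s,1]}$. Then $y_1=f(A)v$ has $\langle y_1,\psi\rangle=1$, so $|y_1|\ge1$. Splitting the spectrum at $1-\delta s$ gives
\begin{equation}\label{filter}
y_1^T(I-A)y_1\le\delta s|y_1|^2+8se^{-24L}|v|^2\le2\delta s|y_1|^2 ,
\end{equation}
where we used $8e^{-8L}\le(\log n)^{-2}\le\delta$. Let $C_2\ge4$ be a large constant.

\medskip\noindent\emph{Case 1: $\theta\le C_2\tau$.} Take $m=d$, $s=1$ and $y=\phi(A)v$. Its cost is at most $12^de^{8L}\le e^{Ld}$, and (\ref{filter}) gives the claim.

\medskip\noindent\emph{Case 2: $\theta>C_2\tau$.} Since $\theta\le\Lambda/\sqrt n$, we must have $\tau=\tau_n$. Thus $L\asymp\log\log n$, $d\asymp\log n/\log\log n$ and $\tau^2\asymp L/d$. Take
\[
s=(\tau/\theta)^2\le C_2^{-2},\qquad m=R=\Big\lfloor\frac{\eta d}{100\log(1/s)}\Big\rfloor .
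\]
By (\ref{range}), $\log(1/s)\le CL$, so $R\ge cd/L\ge\max\{12L,100\}$. Also $\log R\le3L$, and therefore
\[
\frac{\theta^2R}{\log R}\ge\frac{c}{s\log(1/s)}\ge C_1
\]
if $C_2$ is large. Let $U$ be given by Lemma~\ref{lfew}. Let $\Pi$ be the projection onto $U'=H\cap U^\perp$, and let $B=\Pi A\Pi$. The characteristic polynomial $\chi$ of $B$ on $U'$ has degree less than $R$, and its roots lie in $[-1,1]$. (If $U'=\{0\}$, then $\chi=1$.)

For $h\in H$ and $k\ge0$, telescoping gives
\[
A^kh-B^k\Pi h=A^k(I-\Pi)h+\sum_{i=0}^{k-1}A^{k-1-i}(I-\Pi)AB^i\Pi h .
\]
The vectors $(I-\Pi)h$ and $(I-\Pi)AB^i\Pi h$ lie in $U$ and have norm at most $|h|$. Combine these identities with the coefficients of $\chi$. We have $\|\chi\|_1\le2^R$, and $\chi(B)\Pi=0$ by the Cayley--Hamilton theorem. Since $P_H$ commutes with $A$, Lemma~\ref{lfew} shows that
\begin{equation}\label{reach}
\chi(A)h=P_H\tilde h\quad\text{for some $\tilde h$ of degree $R$ and cost }3(R+1)2^R|h| .
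\end{equation}

Factor $\chi=\chi_0\chi_1$ into monic polynomials, where $\chi_0$ has the roots in $(1-s,1]$ and $\chi_1$ has the others. Put $\phi_1=\phi\chi_1/\chi_1(1)$. Then $\phi_1(1)=1$ and $\|\phi_1\|_1\le(24/s^2)^R$. If $\beta\le1-s$ and $x\in[1-2s,1]$, then $|x-\beta|\le1-\beta$. Hence $|\phi_1|\le|\phi|$ on $[1-2s,1]$.

We use (\ref{reach}) to cancel $\phi_1$ below $1-2s$. Let $g=\phi/(\chi_0\,\chi_1(1))$ on $[-1,1-2s)$, and $g=0$ elsewhere. Each linear factor in the denominator is at least $s$ in absolute value, so $|g|\le(12/s^2)^R$. Moreover, $\phi_1-\chi g=\phi_11_{[1-2s,1]}$ on $[-1,1]$. Apply (\ref{reach}) to $h=g(A)P_Hv$, and put $\tilde y=\phi_1(A)v-\tilde h$. Then
\[
P_H\tilde y=(\phi_11_{[1-2s,1]})(A)P_Hv ,
\]
and $\tilde y$ has degree $2R$ and cost
\[
(3R+4)(24/s^2)^Re^{8L}\le s^{-4R}e^{8L}\le e^{\eta d/25+8L}.
\]

Finally, let $y=((I+A)/2)^{\lceil d/2\rceil}\tilde y$. It has degree $d$ and the same cost, which is less than $e^{Ld}$. Its projection $y_1=P_Hy$ has the form required in (\ref{filter}). Its component orthogonal to $H$ has norm at most $e^{-\eta d/4}e^{\eta d/25+8L}\le e^{-\eta d/5}$. As $\theta s=\tau\sqrt s$, we conclude that $|y|\ge1$ and
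\[
\theta\,\frac{y^T(I-A)y}{|y|^2}\le2\theta s\Big(\frac{12L}{R}\Big)^2+2\theta e^{-2\eta d/5}
\le C\tau\Big(\frac Ld\Big)^2\sqrt s\,\log^2\frac1s+2\theta e^{-2\eta d/5}.
\]
The factor $\sqrt s\log^2(1/s)$ is bounded, and the last term is smaller than every fixed power of $1/\log n$.
\end{proof}

\subsection{The risk bound}

Work on the event of Theorem~\ref{t1}(2) and, if $\theta\le2\log^3n$, also on that of Lemma~\ref{lgood}. The error is always at most $n/\kappa$, so the complement contributes $O(n^{-2})$ to the mean-squared error.

If $\mu>\sqrt n\log^3n$, then $\theta\ge\frac12\log^3n$ and $\tau=\tau_n$. In this case $|\widehat\lambda-\lambda|\le C\sqrt n/\log^3n\le C\rho_n(\Lambda)$.

Otherwise $\theta\le2\log^3n$. Define $Q_t$ by (\ref{form}) with $G_k$ in place of $\widehat G_k$. Then
\[
Q_t(u)=t|y|^2-y^TWy/\sqrt n,\qquad\text{where }y=\sum_{k=0}^d(W/\sqrt n)^k\Phi u_k .
\]
By (\ref{mom}), $|\widehat Q_t(u)-Q_t(u)|\le n^{-1/8}\sum_k|u_k|^2$ for $0\le t\le2\log^3n$. Since $Q_\theta\ge0$, the value $t=\theta$ is feasible in Step 3, and so $0\le\widehat\theta\le\theta$. This settles the case $\theta<\tau/\log^2n$.

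In the remaining case, (\ref{range}) holds. The vector $y$ of Lemma~\ref{lkry} corresponds to $u_k=\theta^{-k}\Phi^Tw_k$, for which $\sum_k|u_k|\le e^{8Ld}\le n^{0.004}$. Feasibility of $\widehat\theta$ gives $Q_{\widehat\theta}(u)\ge-2n^{-1/9}$. Therefore
\[
\theta-\widehat\theta\le\theta\,\frac{y^T(I-A)y}{|y|^2}+2n^{-1/9}\le C\tau\frac{L^4}{\log^2n},
\]
where the term $n^{-1/9}$ is absorbed because $\tau\ge e^{-\sqrt{\log n}}$. \qed

\section{Proof of Theorem 3}\label{C}

We use Le Cam's method in the following form. Suppose that two priors produce, with probability $1-o(1)$, admissible networks whose target values lie in two fixed sets at distance $\Delta$. Suppose also that every test between the two resulting laws of $W_{obs}$ has total error at least $c$. Then the minimax risk is at least $c'\Delta$. The testing condition holds if the total variation distance tends to zero. By Cauchy--Schwarz, it also holds if the likelihood ratio has bounded second moment. Put $\beta=\kappa/\sqrt{q(1-q)}$.

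If $\Lambda<n^{1/4}$, compare the empty network with a star that has center $1$ and a uniformly random set $S$ of $k=\lfloor\Lambda^2\rfloor$ leaves. The star has spectral radius $\sqrt k\in[\Lambda/2,\Lambda]$. With $S'$ an independent copy of $S$, the second moment is
\[
\E(1+\beta^2)^{|S\cap S'|}\le\big(1+\beta^2k/(n-1)\big)^k\le e^{2\beta^2}.
\]
So $\mathcal R_n(\Lambda)\ge c\Lambda\ge c\rho_n(\Lambda)$. From now on $\Lambda\ge n^{1/4}$, and hence $\tau\ge n^{-1/4}$.

\subsection{A path of block models}

\begin{lemma}\label{lpath}
There is an absolute constant $r_0$ with the following property. Let $j\ge1$ and $r\ge\max\{4j,r_0\}$ be integers, and let $D=\min\{j,(\log r)/(4\pi)\}$. Then there are smooth functions $x_1,\dots,x_r:[0,1]\to[0,1]$, with $|\dot x_a|\le1$, such that
\[
\sum_{a=1}^rx_a(t)^e\ \text{ is constant in $t$ for }e=1,\dots,j,
\qquad\max_ax_a(t)=\frac12+\frac{tD^2}{4j^2}.
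\]
\end{lemma}

\begin{proof}
For $k\in[j]$ let $N_k=\lceil r e^{-k^2/(2j)}/(4\sqrt j)\rceil$. Then $\sum_kN_k\le j+\frac r4\sqrt{\pi/2}\le r-1$. Put $u_0(t)=-D^2t$, and let $u_1,\dots,u_j$ solve
\[
N_k\dot u_k=D^2\ell_k,\qquad u_k(0)=k^2,\qquad\text{where }\ \ell_k=\prod_{l\in[j]\setminus\{k\}}\frac{u_0-u_l}{u_k-u_l}.
\]
As long as $|u_l-l^2|\le1/4$ for all $l\in[j]$,
\[
|\ell_k|\le\prod_{l\ne k}\frac{l^2}{|l^2-k^2|}\cdot\prod_{l\ne k}\Big(1+\frac{D^2}{l^2}\Big)\cdot
\prod_{l\ne k}\Big(1+\frac1{4l^2}\Big)\Big(1+\frac1{(l-k)^2}\Big).
\]
The first product equals $2(j!)^2/((j-k)!\,(j+k)!)\le2e^{-k^2/(2j)}$. The second is at most $\sinh(\pi D)/(\pi D)\le r^{1/4}$. The third is bounded by an absolute constant. So $|\dot u_k|\le CD^2r^{-3/4}\sqrt j\le Cr^{-1/4}\log^2r\le1/8$ for $r\ge r_0$. The solution therefore exists on $[0,1]$ and stays in this region.

For a polynomial $f$ of degree at most $j$, Lagrange interpolation of $f'$ at $u_1,\dots,u_j$ gives
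\[
\frac{d}{dt}\Big[f(u_0)+\sum_kN_kf(u_k)\Big]=D^2\Big[-f'(u_0)+\sum_k\ell_kf'(u_k)\Big]=0 .
\]
Let the $x_a$ consist of one copy of $\frac12-u_0/(4j^2)$, of $N_k$ copies of $\frac12-u_k/(4j^2)$ for each $k$, and of zeros.
\end{proof}

For a small constant $c_0\le1$, set
\[
h=\Big\lceil\frac{6\log n}{L}\Big\rceil,\quad j=h+8,\quad r=\max\{4j,\lceil1/\tau\rceil\},\quad
\theta=c_0\tau,\quad m=\frac{r\theta}{\sqrt n},\quad\sigma=\frac{nm^2}{r}=r\theta^2 .
\]
Since $j\le C\log n/L$ and $\tau\le3L/\sqrt{\log n}$, we have
\begin{equation}\label{small}
m\le C\log n/\sqrt n,\qquad\sigma\le Cc_0^2L ,
\end{equation}
with $C$ independent of $c_0$.

The prior with index $t\in[0,1]$ is as follows. Draw independent uniform labels $z_1,\dots,z_n\in[r]$. Given the labels, join each pair $i,k$ independently with probability
\[
M_{ik}=m\,x_{z_i}(t)\,1\{z_i=z_k\}.
\]
Given $z_i=a$, the degree of $i$ is Binomial$(n-1,\theta x_a/\sqrt n)$. We have $\theta\sqrt n\ge c_0n^{1/4}$ and $r\le n^{1/3}$. So, with probability $1-o(1)$, every label occurs and, by Bernstein's inequality, every vertex $i$ has degree within $n^{-1/9}\theta\sqrt n$ of $\theta\sqrt n\,x_{z_i}$. The spectral radius of each block lies between its smallest and largest degrees. Hence, on this event,
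\[
\Big|\frac{\lambda(W)}{\theta\sqrt n}-\frac12-\frac{tD^2}{4j^2}\Big|\le n^{-1/9},
\]
and in particular $\lambda(W)\le\Lambda$. Since $\log r\ge L$, we have $D/j\ge c\min\{1,L^2/\log n\}$. The priors $t=0$ and $t=1$ thus separate $\lambda$ by $c\rho_n(\Lambda)$. It remains to show that their observations are close in total variation.

\subsection{Removing one vertex}

Let $\E_0$ denote expectation when $W_{obs}\sim G(n,q)$, and let $\E_z$ denote expectation over the labels. Under $\E_0$, the variables $\xi_{ik}=(W_{obs}(i,k)-q)/\sqrt{q(1-q)}$ are independent and bounded, with mean zero and variance one. The likelihood ratio of the prior $t$ is
\[
\mathcal L_t=\E_z\prod_{i<k}(1+\beta M_{ik}\xi_{ik}).
\]
Fix $t$. For $U\subseteq[n]$, let $K_U$ be the product of the factors $1+\beta M_{ik}\xi_{ik}$ over the pairs in $U$ \emph{other than} $\{1,2\}$. For a function $g$ of the labels in $U$, define
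\[
\mathcal N_U(g)=\E_0\frac{(\E_z[gK_U])^2}{\E_zK_U}.
\]
This is the second moment of a posterior mean of $g$. Cauchy--Schwarz and $\E_0K_U=1$ give
\begin{equation}\label{triv}
\mathcal N_U(g)\le\E_zg^2 .
\end{equation}
Differentiating $\mathcal L_t$, and then using symmetry among the pairs and Cauchy--Schwarz, we get
\begin{equation}\label{score}
\E_0|\partial_t\mathcal L_t|\le\beta n^2\,\E_0\big|\E_z[\dot M_{12}K_{[n]}]\big|
\le\beta n^2\,\mathcal N_{[n]}(\dot M_{12})^{1/2}.
\end{equation}

We bound the right side by removing vertices one at a time, in the manner of the cavity method \citep{Tal}. Sums over connected subgraphs also appear in the bounds of \citet{SW} for polynomial estimators, and there is a related percolation bound in \citet{PW}.

\begin{lemma}\label{lpeel}
There is a constant $C_3\ge1$, independent of $c_0$, such that for $i\in U$,
\[
\mathcal N_U(g)\le e^{C_3\sigma}\sum_SC_3^{|S|}\,\mathcal N_{U\setminus\{i\}}(g_S),
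\qquad g_S=\E_{z_i}\Big[g\prod_{k\in S}M_{ik}\Big].
\]
Here $S$ runs over the subsets of $U_i=\{k\in U\setminus\{i\}:\{i,k\}\ne\{1,2\}\}$.
\end{lemma}

\begin{proof}
Fix the observations inside $U\setminus\{i\}$, and let $\E'$ be the null expectation over $(\xi_{ik})_{k\in U_i}$. Write $\langle f\rangle=\E_z[fK_{U\setminus\{i\}}]/\E_zK_{U\setminus\{i\}}$. Under $\langle\cdot\rangle$, the label $z_i$ is uniform and independent of the other labels. Hence
\begin{equation}\label{field}
\sum_{k\in U_i}\langle M_{ik}\rangle^2\le\sum_{k\in U_i}\langle M_{ik}^2\rangle\le nm^2/r=\sigma .
\end{equation}
Put
\[
Z=\Big\langle\prod_{k\in U_i}(1+\beta M_{ik}\xi_{ik})\Big\rangle,\qquad
Y=\Big\langle g\prod_{k\in U_i}(1+\beta M_{ik}\xi_{ik})\Big\rangle
=\sum_S\beta^{|S|}\langle g_S\rangle\prod_{k\in S}\xi_{ik}.
\]
By (\ref{small}), $|\beta M_{ik}\xi_{ik}|\le1/2$. Jensen's inequality, the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and (\ref{field}) give
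\[
\log Z\ge\beta\sum_{k\in U_i}\langle M_{ik}\rangle\xi_{ik}-C\sigma .
\]
By Hoeffding's lemma and (\ref{field}) again, $\E'Z^{-2}\le e^{C\sigma}$.

The $(2,4)$-hypercontractive inequality for biased bits \citep[Chapter~10]{OD} states that
\[
\Big\{\E'\Big(\sum_Sa_S\prod_{k\in S}\xi_{ik}\Big)^4\Big\}^{1/2}\le\sum_SC^{|S|}a_S^2
\]
for all real coefficients $a_S$, with $C$ depending only on $q$. Consequently,
\[
\E'[Y^2/Z]\le(\E'Z^{-2})^{1/2}(\E'Y^4)^{1/2}\le e^{C_3\sigma}\sum_SC_3^{|S|}\langle g_S\rangle^2 .
\]
Multiply by $\E_zK_{U\setminus\{i\}}$ and average over the remaining observations.
\end{proof}

\subsection{Summing over connected subgraphs}

By (\ref{small}), we can fix $c_0$ so small that $3C_3\sigma\le L$ and $3C_3c_0^2\le1$. Then
\begin{equation}\label{contract}
C_3\theta^2\exp(3C_3\sigma+1)\le\tau .
\end{equation}

\begin{lemma}\label{lsum}
For every $t\in[0,1]$, we have $\mathcal N_{[n]}(\dot M_{12})\le3n^{-6}$.
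\end{lemma}

\begin{proof}
We apply Lemma~\ref{lpeel} repeatedly, and index each term by a set $I$ of removed vertices and a graph $G$. Initially $I$ is empty and $G$ is the single edge $\{1,2\}$. At each step, remove the smallest vertex $i$ of $G$ that is not in $I$. In the term with index $S$, add to $G$ the edges from $i$ to $S$. Stop when $|I|=h$ or when all vertices of $G$ are in $I$.

The final pair $(I,G)$ determines all the choices made. The set $I$ contains $1$ and $2$, the induced graph $G[I]$ is connected, and every edge of $G$ meets $I$. Write $v=|I|$, let $e(G)$ be the number of edges of $G$, and let $w$ be the number of its vertices outside $I$. Applying (\ref{triv}) to the final terms gives
\begin{equation}\label{expand}
\mathcal N_{[n]}(\dot M_{12})\le\sum_{(I,G)}e^{C_3\sigma v}C_3^{e(G)}\,\E_zg_{I,G}^2,
\qquad g_{I,G}=\E_{z_I}\Big[\dot M_{12}\prod_{\{i,k\}\in G,\ \{i,k\}\ne\{1,2\}}M_{ik}\Big].
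\end{equation}
The expression in brackets is at most $m^{e(G)}$ in absolute value, and it vanishes unless all labels on $G$ agree. Hence $\E_zg_{I,G}^2\le m^{2e(G)}r^{2-2v-w}$. Put $\varrho=C_3m^2$, so that
\[
n\varrho/r^2=C_3\theta^2,\qquad n\varrho/r=C_3\sigma,\qquad h^2\varrho\le C(\log n)^4/n .
\]

Fix $v\le h$. We overcount the pairs $(I,G)$ in three stages.
\begin{enumerate}
\item Choose $I$ and a spanning tree of $G[I]$. There are at most $\binom{n-2}{v-2}v^{v-2}\le n^{v-2}e^v$ choices. Including the factor $e^{C_3\sigma v}\varrho^{v-1}r^{2-2v}$, and using $n\theta^2\ge1$, they contribute at most $(C_3\theta^2e^{C_3\sigma+1})^v$.
\item For each vertex outside $I$, choose its set of neighbors in $I$. This contributes at most
\[
\big[1+r^{-1}((1+\varrho)^v-1)\big]^n\le e^{2nv\varrho/r}=e^{2C_3\sigma v}.
\]
\item Choose the remaining edges inside $I$. If there are $k$ of them, this contributes at most $(h^2\varrho)^k$.
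\end{enumerate}
By (\ref{contract}), the first two stages together contribute at most $\tau^v$. The terms of (\ref{expand}) with $v=h$ therefore sum to at most $2\tau^h\le2n^{-6}$.

If $v<h$, then all vertices of $G$ have been removed, and $g_{I,G}$ is the constant
\[
r^{-v}m^{e(G)}\sum_{a=1}^r\dot x_a\,x_a^{e(G)-1}.
\]
By Lemma~\ref{lpath}, it vanishes unless $e(G)>j=h+8$. In that case $k\ge8$ in the third stage. These terms sum to at most $\sum_{v\ge2}\tau^v\sum_{k\ge8}(h^2\varrho)^k\le n^{-6}$.
\end{proof}

By (\ref{score}) and Lemma~\ref{lsum},
\[
\E_0|\mathcal L_1-\mathcal L_0|\le\int_0^1\E_0|\partial_t\mathcal L_t|\,dt\le\sqrt3\,\beta/n .
\]
The total variation distance tends to zero, and Theorem~\ref{t3} follows. \qed

\section{Proof of Theorem 4}\label{D}

\begin{enumerate}
\item The upper bounds follow from Weyl's inequality and (\ref{net}), using the eigenvalues of $\Wt$. For the lower bounds, draw independent uniform signs $z_i$. Join $i$ and $k$ with probability $m(1+sz_iz_k)$, where $m=c/\sqrt n$ and $s\in\{-1,0,1\}$.

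The matrix Bernstein inequality \citep{Tropp} gives $\|W-\E[W\mid z]\|\le Cn^{1/4}\sqrt{\log n}$ with probability $1-o(1)$. Up to its diagonal, $\E[W\mid z]$ equals $m(\one\one^T+szz^T)$, and $\langle\one,z\rangle=o(n)$ in probability. Thus, up to errors $o(\sqrt n)$, the eigenvalues of $W$ are $c\sqrt n$, $sc\sqrt n$ and zeros. The priors $s=0$ and $s=1$ separate the second eigenvalue and the gap by order $\sqrt n$. The priors $s=0$ and $s=-1$ do the same for the smallest eigenvalue.

When $s=0$, the observation is $G(n,q')$ with $q'=q+\kappa m$. Choose $c$ so that $\zeta=\kappa^2m^2/(q'(1-q'))\le1/(2n)$. The likelihood ratio of $s=\pm1$ against $s=0$ has second moment
\[
\E\prod_{i<k}(1+\zeta z_iz_k)\le\E\exp\Big\{\frac\zeta2\Big(\sum_iz_i\Big)^2\Big\}\le(1-n\zeta)^{-1/2}\le\sqrt2 .
\]
Le Cam's method, as stated in Appendix~\ref{C}, completes the proof.

\item Let $a=\min\{1,q/\kappa\}$. Given an instance of the planted clique problem, independently replace each edge by a Bernoulli$(q+\kappa a)$ variable and each non-edge by a Bernoulli$(q-\kappa a)$ variable. If there is no planted clique, the result is a noisy observation of the empty network. If there is a planted $k$-clique, it is a noisy observation of a random graph $G(k,a)$ placed on the vertices of the clique. That graph has spectral radius at least $ak/2$ with probability $1-o(1)$ as $k\to\infty$.

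Choose $k\to\infty$ with $k=o(\sqrt n)$ such that the worst-case error of the estimator is $o(k)$. By Markov's inequality, comparing its output with $ak/4$ gives a test with vanishing error probability. \qed
\end{enumerate}

\end{document}
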